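# Normalized Gaps in Combinatorial Pure Exploration: A Lower Bound for Every Decision Set and Matching Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Krishnamurthy showed that the best member of a family $\mathcal V\subseteq 2^{[K]}$ can be identified with $\tilde O((\Phi+1/\Psi)H)$ samples. Here $\Phi$ is the growth rate of $\mathcal V$, $\Psi$ is its minimum distance, and $H$ sums the inverse squared normalized gaps of the arms. We determine, up to logarithms, how far each factor of this bound can be improved. For every $\mathcal V$, every interactive algorithm needs $\tilde\Omega((\Phi^2+1/\Psi+\log|\mathcal V|/K)H)$ samples on some instance. Throughout the parameter range, we construct families on which this many samples suffice for all mean vectors. Thus the coefficient of $H$ can be improved at most quadratically and by at most a factor $K^{1/3}$, and both limits are attained. We also show that replacing the normalized gaps by the larger gaps of Gabillon et al. costs a factor $\tilde\Theta(K^{1/4})$ in the worst case. Our main tool is a way to plant a gap in a random instance while revealing little about its solution.

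## 1 Introduction

Selecting a combinatorial structure from noisy measurements is hard for two reasons. Two candidates may be difficult to tell apart, and there may be so many candidates that a poor one looks good by chance. For interactive algorithms, change-of-measure arguments account for the first difficulty. The second is less well understood, because an interactive algorithm can discard most candidates early and concentrate on the rest.

In combinatorial pure exploration (Chen et al., 2014), a learner samples $K$ arms sequentially to find the member of a decision set $\mathcal V$ with the largest total mean. Cao and Krishnamurthy (2019) gave an algorithm with sample complexity $\tilde O(\Lambda H(\mu))$, where $H(\mu)$ measures the gaps of the instance and $\Lambda=\Phi+1/\Psi$ depends only on $\mathcal V$. The term $1/\Psi$ pays for close pairs, and $\Phi$ pays for multiple testing. They showed that $\Phi$ is needed under uniform sampling, and named multiple testing as the obstacle to interactive lower bounds.

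Their comparisons fix a decision set and ask whether one guarantee beats another for all mean vectors. We ask this about their guarantee and all possible algorithms. How much smaller can the coefficient $\Lambda$ be made? Can it be kept while $H$ is replaced by a smaller measure?

**Our Contributions.**

1. We prove a lower bound for every decision set and every interactive algorithm. Up to logarithms, the coefficient of $H$ is at least $\Phi^2+1/\Psi+\log|\mathcal V|/K$.
2. We show that the square is unavoidable. For essentially all $(K,\Phi,\Psi)$, there is one decision set whose optimal coefficient matches our lower bound and another whose optimal coefficient is $\Lambda$. The largest possible improvement on $\Lambda$ is $\tilde\Theta(K^{1/3})$.
3. We show that $\Lambda$ cannot in general be combined with the gaps of Gabillon et al. (2016). The combination is achievable with an extra factor $\tilde O(K^{1/4})$, and some decision sets require this factor.

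**Our Techniques.** A sphere in $\mathcal V$ with exponentially many members may be spread thinly over the arms, and the usual application of Fano's inequality is then weak. We show that such a sphere covers many of the small subsets of a suitable set of arms. We raise the means on one such subset, chosen at random, and call its arms *spikes*. The best member of $\mathcal V$ then contains most of the spikes, so identifying it requires an unstructured search.

This instance may have tiny gaps, and we know too little about $\mathcal V$ to prevent that by design. Instead, we perturb the means by a Gaussian vector, compute the optimum, and shift every mean slightly in its favor. The shift creates a normalized gap against all competitors. It is also an injective piecewise translation of the Gaussian vector, which lets us bound what it reveals about the spikes.

## 2 Preliminaries

There are $K\ge2$ arms, and a query to arm $a$ returns an independent sample from $\mathcal N(\mu_a,1)$, where $\mu\in[-1,1]^K$ is unknown. The decision set $\mathcal V\subseteq2^{[K]}$ is known and has at least two members. We identify sets with their indicator vectors and write $d(u,v)=|u\ominus v|$ for the size of the symmetric difference. The goal is to find $v^\star=\arg\max_{v\in\mathcal V}\langle\mu,v\rangle$, which is assumed unique.

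Put $G_v=\langle\mu,v^\star-v\rangle$ and $L=\log(2K)$. The letters $c,C,C_0$ denote positive absolute constants. Tildes hide factors polylogarithmic in $K$, $1/\delta$ and the gap complexity.

**Complexity measures.** Let $\Psi$ and $D$ be the smallest and largest distances between distinct members of $\mathcal V$. Let $\mathcal B(k,v)=\{u\in\mathcal V:d(u,v)=k\}$. Following Cao and Krishnamurthy, define

$$
\Phi=\max_{k\ge1,\,v\in\mathcal V}\frac{\log|\mathcal B(k,v)|}{k},\qquad
\Delta_a=\min_{v:\,a\in v\ominus v^\star}\frac{G_v}{d(v,v^\star)},\qquad
H(\mu)=\sum_a\Delta_a^{-2},
$$

and $\Lambda=\Phi+1/\Psi$. An empty minimum is $\infty$. Note that $\Phi\le\log K$ and $\Phi\Psi\le\log|\mathcal V|$.

Gabillon et al. (2016) compare each $v\ne v^\star$ with its *complement* $\bar v$, a maximizer of $\langle\mu,u-v\rangle/d(u,v)$ over $u\neq v$. Their gaps and complexity are

$$
g_a=\min_{v\ne v^\star:\,a\in v\ominus\bar v}\frac{\langle\mu,\bar v-v\rangle}{d(\bar v,v)},\qquad H_G(\mu)=\sum_ag_a^{-2}.
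$$

**The benchmark.** Let $T^\star(\mathcal V,h,\delta)$ be the least $T$ such that some algorithm, using at most $T$ queries, outputs $v^\star$ with probability at least $1-\delta$ whenever $H(\mu)\le h$. The algorithm may know $h$. We regard $T^\star/h$ as the optimal coefficient of $H$ for $\mathcal V$. Define $T^\star_G$ in the same way from $H_G$. Lower bounds on these quantities apply to fixed budget algorithms and, by truncation, to high-probability guarantees in the fixed confidence setting.

Our two main examples have integer parameters $\ell,r$ satisfying

$$
2\log_2(2K)\le\ell\le r/8,\qquad r\le K/2. \tag{1}
$$

Appendix C shows that they exist and that both have $\Psi=\Theta(r)$ and $\Phi=\Theta(\ell/r)$.

**Example 1 (Code).** The members are $2^\ell$ subsets of the first $r$ arms, at pairwise distance at least $r/4$.

**Example 2 (TaggedCode).** Add to each member of Code a *tag*, which is a set of at most $2\ell$ of the remaining $K-r$ arms. The tags of any $K$ members must together cover more than half of these remaining arms.

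**Prior results.** Counting the initial query to each arm, the fixed confidence theorem of Cao and Krishnamurthy gives

$$
T^\star(\mathcal V,h,\delta)\le C\left(\Phi+\frac{\log(Kh/\delta)}{\Psi}\right)h+CK. \tag{2}
$$

Gabillon et al. achieve $\tilde O(H_G)$ samples. Cao and Krishnamurthy observe that $H_G\le H\le(D/\Psi)^2H_G$. So one guarantee has the better coefficient and the other has the better gaps.

**Related work.** Chen et al. (2017) prove an instance-wise lower bound by change of measure. They also construct particular set systems on which an additional factor $\log|\mathcal V|$ is necessary, and Huang et al. (2018) use the same systems. Simchowitz et al. (2017) capture logarithmic multiple-testing effects for top-$k$ selection.

Jain and Jamieson (2019) continue the disagreement-based approach. Fiez et al. (2019) and Katz-Samuels et al. (2020) use optimized allocations, and the latter obtain a guarantee in terms of Gaussian width. Their corresponding lower bound concerns the non-interactive maximum likelihood estimator. For linear bandits, Maiti et al. (2026) prove a width lower bound for fixed designs and interactive lower bounds for several specific action sets. They also show that interaction can beat the width polynomially. We know of no earlier interactive lower bound in terms of $\Phi$ that holds for every decision set.

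Several of our steps adapt familiar ideas. The covering argument resembles the choice of a maximal link in Alweiss et al. (2021) and the fingerprints of Kleitman and Winston (1982). The planting step is a form of quiet planting (Krzakala and Zdeborová, 2009), and its injection resembles Ta-Shma's (2015) proof of the isolation lemma. Altering part of a table of pre-drawn rewards follows Simchowitz et al. (2017).

## 3 Results

Our main theorem makes no structural assumption on $\mathcal V$.

**Theorem 1 (Lower bound for every decision set).** *For every $\mathcal V$, every $\delta\le1/8$ and every $h\ge C_0K^5$,*

$$
T^\star(\mathcal V,h,\delta)\ge c\left(\frac{\Phi^2}{L^8}+\frac{\log|\mathcal V|}{K}+\frac{\log(1/\delta)}{\Psi}\right)h .
$$

The last two terms come from standard arguments, and the first is new. Together with (2), the theorem places the optimal coefficient of every decision set between $\tilde\Omega(\Lambda^2)$ and $\tilde O(\Lambda)$.

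To see where the square comes from, suppose that $\Phi$ is attained at radius $r$, and ignore logarithms. We find $n$ arms among which about $\Phi r$ spikes can be hidden. To support a normalized gap $\Delta$ at distance $r$, each spike needs height about $\Delta/\Phi$. Searching $n$ arms for spikes of that height takes $n\Phi^2/\Delta^2$ queries, while $H$ is at most about $n/\Delta^2$. The proof is in Appendices A and B.

For upper bounds we use elimination with an optimized allocation. The scheme is essentially that of Chen et al. (2017), Fiez et al. (2019) and Katz-Samuels et al. (2020), and only the bounds derived for it here are new. We make no claim about its running time.

> **Algorithm 1 (Elimination).** Set $\mathcal V_1=\mathcal V$, $\epsilon_j=K2^{-j}$ and $\delta_j=\delta/(2j^2)$. For $j=1,2,\dots$:
>
> 1. If $\mathcal V_j$ has one member, output it.
> 2. Choose positive integers $(n_a)$ with the least sum such that independent $\xi_a\sim\mathcal N(0,1/n_a)$ satisfy
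> $$\mathbb P\Big[\max_{u,v\in\mathcal V_j}\langle\xi,u-v\rangle>\epsilon_j\Big]\le\delta_j. \tag{3}$$
> 3. Query each arm $a$ another $n_a$ times, and let $\hat\mu$ be the vector of averages from this round.
> 4. Set $\mathcal V_{j+1}=\{v\in\mathcal V_j:\max_{u\in\mathcal V_j}\langle\hat\mu,u-v\rangle\le\epsilon_j\}$.

Write $R=\log_2(4K/\min_{v\ne v^\star}G_v)$. This is at most $\log_2(4K\sqrt H)$, and by (6) in Appendix D it is also at most $\log_2(4K\sqrt{H_G})$.

**Theorem 2 (Both extremes occur).** *Assume (1).*

*(a) For Code, $T^\star(\mathcal V,h,\delta)\ge c\Lambda h$ whenever $\delta\le1/8$ and $h\ge C_0K^5$.*

*(b) For TaggedCode and every $\mu$, with probability at least $1-\delta$, Algorithm 1 outputs $v^\star$ and its number of queries is at most*

$$
C\left(\Phi^2+\frac{\log|\mathcal V|}{K}+\frac{\log(KR/\delta)}{\Psi}\right)H(\mu)+KR .
$$

Up to logarithms, (1) covers all $(K,\Phi,\Psi)$ with $\Phi\Psi\ge\log K$. When $\Phi\Psi<\log K$, Theorem 1 already matches (2). Hence Theorem 1 and (2) are both the best possible bounds in terms of these parameters.

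**Corollary 3 (Cube-root law).** *Let $\delta\le1/8$ and $h\ge C_0K^5$. Then*

$$
\max_{\mathcal V\subseteq2^{[K]}}\ \frac{\Lambda(\mathcal V)\,h}{T^\star(\mathcal V,h,\delta)}=\tilde\Theta(K^{1/3}).
$$

### 3.1 Larger gaps

We now turn to the other factor. A bound of $\tilde O(\Lambda H_G)$ would improve on both Cao and Krishnamurthy and Gabillon et al. Their results reach it up to a factor $\min\{1/\Lambda,(D/\Psi)^2\}$, an expression that can be of order $K^{2/3}$. The next two theorems identify the correct exponent.

**Theorem 4 (Upper bound with complement gaps).** *Let $\kappa=\min\{\Psi,\,D/\Psi,\,(K/\Psi)^{1/3}\}$, so that $\kappa\le K^{1/4}$. For every $\mathcal V$ and $\mu$, with probability at least $1-\delta$, Algorithm 1 outputs $v^\star$ and its number of queries is at most*

$$
CR\,\kappa\left(\Phi+\frac{\log(KR/\delta)}{\Psi}\right)H_G(\mu)+KR .
$$

**Theorem 5 (The fourth root is necessary).** *For all large $K$ there is a decision set with $\Lambda=O(K^{-1/4}L)$ such that $T^\star_G(\mathcal V,h,1/8)\ge ch/L^2$ for every $h\ge36KL^2$. In particular, $T^\star_G\ge cK^{1/4}\Lambda h/L^3$.*

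## 4 Examples and Comparisons

Table 1 lists coefficients of $H$ without constants or logarithms. The *classical lower bound* is the better of a two-point test and Fano's inequality, applied as in Lemma 7 to the most favorable subcube. The calculations are in Appendix C.

| Decision set | $r$ | $\ell$ | Upper bound (2) | Classical lower bound | Optimal coefficient |
|---|---|---|---|---|---|
| Code | $K^{2/3}$ | $K^{1/3}$ | $K^{-1/3}$ | $K^{-1/3}$ | $K^{-1/3}$ |
| TaggedCode | $K^{2/3}$ | $K^{1/3}$ | $K^{-1/3}$ | $K^{-2/3}$ | $K^{-2/3}$ |
| TaggedCode | $K^{1/2}$ | $K^{3/8}$ | $K^{-1/8}$ | $K^{-1/2}$ | $K^{-1/4}$ |
| TaggedCode | $K^{1/2}$ | $K^{1/2}/8$ | $1$ | $K^{-1/2}$ | $1$ |

*Table 1. In the last two rows, the $\Phi^2$ term of Theorem 1 determines the answer.*

**Comparison with Cao and Krishnamurthy (2019).** Their four examples, Top-$k$, DisjSet, Matching and Biclique, all have $\Phi\Psi=O(\log K)$. For these, a two-point test already shows that $\Lambda$ is the optimal coefficient up to logarithms. Our results concern the remaining regime, where $\Phi$ dominates their bound. The first two rows of Table 1 show that $K,\Phi,\Psi$ and $|\mathcal V|$ do not determine the optimal coefficient there.

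**Comparison with Chen et al. (2017).** Their lower bound is $\Omega(\mathrm{Low}(\mu)\log(1/\delta))$. Here $\mathrm{Low}(\mu)$ is the minimum of $\sum_a\tau_a$ subject to $\sum_{a\in v\ominus v^\star}1/\tau_a\le G_v^2$ for all $v$. The choice $\tau_a=1/(\Psi\Delta_a^2)$ makes the left side at most $\Psi G_v^2/d(v,v^\star)$, so $\mathrm{Low}\le H/\Psi$.

Now fix any $\mathcal V$. Suppose an algorithm succeeds with probability $7/8$ within $M\cdot\mathrm{Low}(\mu)+f(K)$ queries on every instance, for some function $f$. Letting $h\to\infty$ in Theorem 1 gives

$$
M\ge c\,\Phi^2\Psi/L^8 .
$$

Cao and Krishnamurthy expected the $\mathrm{Low}$ bound to be loose at moderate confidence. This confirms their expectation for every decision set with $\Phi^2\Psi\gg L^8$.

**Comparison with Katz-Samuels et al. (2020).** They exhibit a top-$k$ instance on which the disagreement-based guarantee is loose by a factor $k$. That improvement depends on the mean vector, and other top-$k$ instances make (2) tight up to logarithms. Theorem 2(b) improves the coefficient for all mean vectors at once. Corollary 3 limits every improvement of that kind, including any obtained from Gaussian widths.

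## 5 Discussion and Open Problems

The growth rate constrains interactive algorithms on every decision set, but in general only through its square. The coefficient in (2) can be improved by at most $\tilde\Theta(K^{1/3})$, and passing to complement gaps costs $\tilde\Theta(K^{1/4})$ in the worst case. Three questions remain.

- Which parameter of $\mathcal V$ locates its optimal coefficient between the two extremes of Theorem 2?
- Can the factor $\Phi^2\Psi$ in the comparison with $\mathrm{Low}$ be raised to $\Phi\Psi$ for every decision set?
- What is the correct power of $L$ in Theorem 1? We have not tried to optimize it.

## Appendix A. Proof of Theorem 1

For a family $\mathcal F$ and a set $J\subseteq[K]$, write $\mathcal F[J]=\{u\in\mathcal F:u\subseteq J\}$. We use the standard consequence of data processing that, for every event $E$,

$$
\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{4}
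$$

We may *reflect* a problem in any set $v_0$, replacing each $v$ by $v\ominus v_0$ and negating the rewards on $v_0$. This preserves distances, gaps and $T^\star$.

The proof uses five lemmas, which are proved in Appendix B. The first confines the problem to a subset of the arms, and the second records the classical bounds.

**Lemma 6 (Localization).** *Let $h\ge8K^3$, $|J|=n\geq1$, $\Delta=\sqrt{2n/h}$ and $v\in\mathcal V[J]$. Suppose that $\mu_a=-1$ outside $J$, that $\|\mu_J\|_1\le1/2$, and that $\langle\mu,v-u\rangle\ge\Delta\,d(u,v)$ for all $u\in\mathcal V[J]$. Then $v^\star=v$ and $H(\mu)\le h$.*

**Lemma 7 (Classical bounds).** *Let $h\ge8K^3$ and $\delta\le1/8$. Then $T^\star\ge h\log(1/\delta)/(8\Psi)$. Also, $T^\star\ge h\log|\mathcal V[J]|/(8|J|)$ whenever $|\mathcal V[J]|\ge2$.*

The next three lemmas provide room for the spikes, create the gap, and bound the cost of the search.

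**Lemma 8 (Covering).** *Let $\mathcal F$ consist of $e^\ell$ subsets of $[K]$, each of size $r$, where $\ell\ge3L^2$ is real. Put $m=\lfloor\ell/(3L^2)\rfloor$. There is a set $J$, of size $n$, such that $|\mathcal F[J]|\ge e^{\ell/2}$ and at least $4^{-m}\binom nm$ of the $m$-subsets of $J$ are contained in a member of $\mathcal F[J]$.*

**Lemma 9 (Planting).** *Let $\mathcal U\subseteq2^J$ be nonempty, $z\in\mathbb R^J$, $\Delta>0$ and $W\sim\mathcal N(0,\sigma^2I)$. Let $v$ be the almost surely unique maximizer of $\langle z+W,u\rangle$ over $\mathcal U$, and put $U=W+2\Delta v$. Then $\langle z+U-\Delta\mathbf 1,\,v-u\rangle\ge\Delta\,d(u,v)$ for all $u\in\mathcal U$, and*

$$
\mathrm{KL}\big(\mathrm{Law}(U)\,\|\,\mathcal N(0,\sigma^2I)\big)=\frac{2\Delta}{\sigma^2}\,\mathbb E\big[\langle W,v\rangle+\Delta|v|\big].
$$

**Lemma 10 (Search).** *There is an absolute constant $\eta>0$ with the following property. Let $|J|=n\ge m\ge1$ and $B>0$. Let $(A,U)$ be a random pair in which $A$ is an $m$-subset of $J$. Suppose that, for some distribution $\nu$,*

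$$
\mathrm{KL}\big(\mathrm{Law}(A,U)\,\|\,\mathrm{Unif}\otimes\nu\big)\le3m,
$$

*where $\mathrm{Unif}$ is uniform on all $m$-subsets of $J$. An algorithm is given $U$, makes at most $\eta n/B^2$ queries to arms with mean vector $B\mathbf 1_A$, and outputs $\hat v\subseteq J$. Then*

$$
\mathbb P\big[\,|\hat v|\le\eta n\ \text{ and }\ |\hat v\cap A|\ge m/2\,\big]\le1/10 .
$$

**Proof of Theorem 1.** Lemma 7 with $J=[K]$ gives the last two terms, so it suffices to prove $T^\star\ge ch\Phi^2/L^8$. After reflecting, we may assume that $\emptyset\in\mathcal V$ and that $\Phi$ is attained by the sphere $\mathcal F=\mathcal B(r,\emptyset)$. Put $\ell=\log|\mathcal F|=\Phi r$.

*Two easy cases.* If $\ell<3L^2$, then $\Phi^2\le L\ell/r\le3L^3/\Psi$, and the first bound of Lemma 7 suffices. Otherwise take $J,n,m$ from Lemma 8, and note that $\ell/(6L^2)\le m\le\ell$. If $\eta n<40r$, the second bound of Lemma 7 gives

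$$
T^\star\ge\frac{h\ell}{16n}\ge\frac{\eta h\Phi}{640}\ge\frac{\eta h\Phi^2}{640L}.
$$

From now on, assume that $40r\le\eta n$.

*The random instance.* Set

$$
\Delta=\sqrt{2n/h},\qquad\beta=\frac{112\,\ell\Delta}{m},\qquad\sigma^2=\frac{\beta^2}{8\Phi},\qquad B=\frac{40\beta r}{m}.
$$

Draw $A$ uniformly from the $m$-subsets of $J$ that lie in a member of $\mathcal F[J]$. For each such set, fix one member $u_A\supseteq A$ of $\mathcal F[J]$. Given $A$, apply Lemma 9 with $\mathcal U=\mathcal V[J]$, with $z=B\mathbf 1_A-\beta\mathbf 1$, and with $W$ independent of $A$. This defines $v$ and $U$. Let

$$
\mu_J=B\mathbf 1_A+U-(\beta+\Delta)\mathbf 1,\qquad\mu_a=-1\quad(a\notin J).
$$

*The optimum is small and contains most spikes.* Let $X=\max_{u\in\mathcal V[J]}(\langle W,u\rangle-\beta|u|/2)$ and $\theta=4\Phi/\beta$. At most $e^{\Phi k}$ members of $\mathcal V$ have size $k$, so

$$
\mathbb Ee^{\theta X}\le\sum_{u\in\mathcal V[J]}e^{|u|(\theta^2\sigma^2-\theta\beta)/2}=\sum_{u\in\mathcal V[J]}e^{-\Phi|u|}\le K+1 .
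$$

Jensen's inequality gives $\mathbb EX\le\beta r\log(K+1)/(4\ell)\le\beta r$. Since $\langle z+W,v\rangle\ge\langle z+W,u_A\rangle$ and $\langle W,v\rangle\le X+\beta|v|/2$, we have

$$
B|A\setminus v|+\frac\beta2|v|\le\beta r+X-\langle W,u_A\rangle .
$$

The last term has mean zero given $A$. Hence, conditionally on any $A$,

$$
\mathbb E|v|\le4r,\qquad\mathbb E|A\setminus v|\le\frac m{20},\qquad\mathbb E\langle W,v\rangle\le3\beta r. \tag{5}
$$

By Markov's inequality, the events $|v|\le40r$ and $|v\cap A|\ge m/2$ each have probability at least $9/10$.

*The instance is usually admissible.* We have $\Delta\le\beta\le672L^2\sqrt{2K/h}$ and $\sigma\le\beta\sqrt K$. Therefore

$$
\mathbb E\|\mu_J\|_1\le Bm+n(\sigma+\beta+\Delta)\le43\beta K^{3/2}\le CL^2K^2/\sqrt h .
$$

This is at most $1/20$ if $C_0$ is large enough. So $\|\mu_J\|_1\le1/2$ with probability at least $9/10$. On this event $\mu\in[-1,1]^K$, and Lemmas 9 and 6 give $v^\star=v$ and $H(\mu)\le h$.

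*Planting reveals little.* By Lemma 9 and (5), for each $A$,

$$
\mathrm{KL}\big(\mathrm{Law}(U\mid A)\,\|\,\mathcal N(0,\sigma^2I)\big)\le\frac{14\Delta\beta r}{\sigma^2}=\frac{112\,\ell\Delta}{\beta}=m .
$$

Lemma 8 gives $\mathrm{KL}(\mathrm{Law}(A)\|\mathrm{Unif})\le m\log4$. By the chain rule, $(A,U)$ satisfies the hypothesis of Lemma 10.

*Conclusion.* Run an algorithm attaining $T^\star$ on $\mu$. With probability at least $1-3/10-1/8>1/2$, it outputs a subset of $J$ that has size at most $40r\le\eta n$ and contains at least half of $A$. Given $U$, each query to $\mu$ can be simulated with at most one query to $B\mathbf 1_A$. Lemma 10 therefore forces

$$
T^\star>\frac{\eta n}{B^2}=\frac{\eta h}{2}\left(\frac\Delta B\right)^2=\frac{\eta h}2\left(\frac{\Phi\,m^2}{4480\,\ell^2}\right)^2\ge\frac{ch\Phi^2}{L^8}.\qquad\blacksquare
$$

## Appendix B. Proofs for the lemmas

**Proof of Lemma 6.** If $u\not\subseteq J$, then $\langle\mu,v-u\rangle\ge|u\setminus J|-\|\mu_J\|_1\ge1/2$. Such a $u$ has normalized gap at least $1/(2K)\ge\Delta$. Thus $v^\star=v$, and $\Delta_a\ge\Delta$ for $a\in J$. If $a\notin J$ and $a\in u\ominus v$, then $u\not\subseteq J$, so $\Delta_a\ge1/(2K)$. Hence $H\le n/\Delta^2+4K^3\le h$. ∎

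**Proof of Lemma 7.** Given $J$, take $\Delta$ as in Lemma 6. For $v\in\mathcal V[J]$, let $\mu^v$ equal $\Delta(2v-\mathbf 1)$ on $J$ and $-1$ elsewhere. Since $\Delta\le1/(2K)$, Lemma 6 applies to each $\mu^v$.

For the first bound, reflect so that a closest pair is $\emptyset$ and $J$, with $|J|=\Psi$. The transcripts under $\mu^\emptyset$ and $\mu^J$ have divergence at most $2\Delta^2T^\star$. Applying (4) to the event that the output is $\emptyset$ gives

$$
2\Delta^2T^\star\ge\tfrac78\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).
$$

For the second bound, put $M=|\mathcal V[J]|$. If $M\le3$, it follows from the first bound, because $|J|\ge\Psi$. Otherwise draw $v$ uniformly from $\mathcal V[J]$. Under $P$, run the algorithm on $\mu^v$. Under $Q$, run it with means $0$ on $J$ and $-1$ elsewhere. The output equals $v$ with $Q$-probability at most $1/M$, so (4) gives $\Delta^2T^\star/2\ge\frac78\log M-\log2\ge\frac38\log M$. In both cases, substitute $\Delta^2=2|J|/h$. ∎

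**Proof of Lemma 8.** Put $p=\ell/(2L)$, and note that $(2K)^m\le2^p$. Choose a nonempty $J$ maximizing $|\mathcal F[J]|/|J|^p$. Comparison with $[K]$ gives $|\mathcal F[J]|\ge e^\ell K^{-p}\ge e^{\ell/2}$. In particular $n\ge r$. Since $\ell\le rL$, we also have $m\le r/(3L)\le n/4$.

For $A\subseteq J$, let $\mathcal F_A$ consist of the members of $\mathcal F[J]$ that contain $A$. Call $A$ *popular* if $|\mathcal F_A|\ge(2K)^{-|A|}|\mathcal F[J]|$. The empty set is popular, and every popular set lies in a member of $\mathcal F[J]$.

Let $A$ be popular with $|A|<m$. Let $J'$ be the set of arms that belong to at least $|\mathcal F_A|/(2K)$ members of $\mathcal F_A$. At most half of the members of $\mathcal F_A$ contain an arm outside $J'$, so

$$
|\mathcal F[J']|\ge\tfrac12|\mathcal F_A|>(2K)^{-m}|\mathcal F[J]|\ge2^{-p}|\mathcal F[J]| .
$$

The choice of $J$ gives $|\mathcal F[J']|\le(|J'|/n)^p|\mathcal F[J]|$. Hence $|J'|>n/2$.

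For each $a\in J'\setminus A$, the set $A\cup\{a\}$ is popular, and there are at least $n/4$ such arms. Adding one arm at a time therefore produces at least $(n/4)^m/m!\ge4^{-m}\binom nm$ popular $m$-sets. ∎

**Proof of Lemma 9.** The first claim follows from the optimality of $v$ and the identity $\langle2v-\mathbf 1,v-u\rangle=d(u,v)$.

Let $\Omega_u$ be the open set of vectors $w$ for which $u$ is the unique maximizer of $\langle z+w,\cdot\rangle$. We claim that the translates $\Omega_u+2\Delta u$ are disjoint. Take $w\in\Omega_u$ and $w'\in\Omega_{u'}$ with $u\ne u'$. Adding the two optimality inequalities gives $\langle w-w',u-u'\rangle>0$. If $w+2\Delta u=w'+2\Delta u'$, this inner product would equal $-2\Delta\,d(u,u')$, a contradiction.

So $W\mapsto U$ is injective outside a null set and is a translation on each $\Omega_u$. If $\varphi$ is the density of $W$, the density of $U$ at the point $W+2\Delta v$ is therefore $\varphi(W)$. The divergence equals

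$$
\mathbb E\log\frac{\varphi(W)}{\varphi(W+2\Delta v)}=\mathbb E\,\frac{\|W+2\Delta v\|_2^2-\|W\|_2^2}{2\sigma^2},
$$

which expands to the stated expression. ∎

**Proof of Lemma 10.** Draw the rewards in advance, with $Y_{a,i}$ answering the $i$th query to arm $a$. Let $P$ be the joint law of $(A,U,Y)$ and the algorithm's internal randomness. Define $Q$ by drawing $(A,U)$ from $\mathrm{Unif}\otimes\nu$ and setting

$$
Y_{a,i}=Z_{a,i}+B\cdot\mathbf 1\{a\in A,\ i>B^{-2}\},
$$

where the $Z_{a,i}$ are standard Gaussians independent of everything else. Given $(A,U)$, the two reward tables differ in mean at no more than $mB^{-2}$ entries, each by $B$. Thus $\mathrm{KL}(P\|Q)\le3m+m/2$.

Let $E$ be the event in the lemma. Under $Q$, condition on $U$, $Z$ and the internal randomness, which leaves $A$ uniform. The run can be reproduced by asking whether $a\in A$ only when arm $a$ receives more than $B^{-2}$ queries. There are at most $\eta n$ such arms. If $|\hat v|\le\eta n$, ask also about every arm in $\hat v$. Then pad the list to exactly $q=\lfloor2\eta n\rfloor$ distinct questions. On $E$, at least $k=\lceil m/2\rceil$ answers are positive.

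Given the earlier answers, the rest of $A$ is uniform among the arms not yet asked about. The number of positive answers therefore has the law of $|A\cap J_0|$ for a fixed $q$-set $J_0$. Hence

$$
Q(E)\le\binom mk(q/n)^k\le(8\eta)^{m/2}.
$$

Now (4) gives $P(E)\le9/\log(1/(8\eta))$. Take $\eta=e^{-90}/8$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 3

**Calculations for the examples.** By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains at most an $e^{-r/8}$ fraction of $\{0,1\}^r$. Greedy selection gives at least $e^{r/8}\ge2^\ell$ words at pairwise distance at least $r/4$, so Code exists.

Let $N=K-r\ge K/2$. Form each tag from $2\ell$ independent uniform draws among the $N$ remaining arms. The probability that some set of at most $N/2$ arms contains the tags of $K$ members is at most $2^N2^{\ell K}2^{-2\ell K}<1$. So TaggedCode exists.

In both examples, all distances lie in $[r/4,2r]$. Some sphere has at least $(2^\ell-1)/K\ge2^{\ell/2}$ members, and none has more than $2^\ell$. Hence $\Psi=\Theta(r)$ and $\Phi=\Theta(\ell/r)$.

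We will also use the following property of TaggedCode.

> **(∗)** Any two members disagree on at least $r/4$ arms. Any $K$ members disagree on at least $N/2-2\ell\ge K/8$ arms.

By (∗), a subcube with $n$ free arms and $M\ge2$ members has $(\log M)/n=O(L/r+\ell/K)$. This gives the classical column of Table 1.

**Correctness of Algorithm 1.** Since $\sum_j\delta_j\le\delta$, with probability at least $1-\delta$ the event in (3) fails in every round for $\xi=\hat\mu-\mu$. We work on this event for the rest of the paper.

Then $v^\star$ is never eliminated. Any $v$ surviving round $j$ has $G_v\le2\epsilon_j=4\epsilon_{j+1}$, and initially $G_v\le K$. So

$$
v^\star\in\mathcal V_j\qquad\text{and}\qquad G_v\le4\epsilon_j\quad\text{for all }v\in\mathcal V_j .
$$

The algorithm therefore outputs $v^\star$ after at most $R$ rounds of queries.

To bound the cost of round $j$, we exhibit a real allocation $(\tau_a)$. We show by a union bound that, with probability at least $1-\delta_j$, it gives $|\langle\xi,v-v^\star\rangle|\le\epsilon_j/2$ for all $v\in\mathcal V_j$. Rounding up to positive integers only reduces the variances in the union bound, so it yields an allocation satisfying (3). The algorithm picks the cheapest such allocation, and so it spends at most $K+\sum_a\tau_a$. This is valid even when $\tau$ depends on $\mu$. Below, $s_v=\sum_{a\in v\ominus v^\star}1/\tau_a$ denotes the variance of $\langle\xi,v-v^\star\rangle$.

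**Proof of Theorem 2.** Part (a) is Lemma 7 with $J=[r]$, since $\Lambda=\Theta(\ell/r)$.

For part (b), let $I_j$ be the set of arms on which the members of $\mathcal V_j$ disagree, and put $t_j=\log(2|\mathcal V_j|/\delta_j)$. Take $\tau_a=16rt_j/\epsilon_j^2$ on the $r$ code arms, $\tau_a=64\ell t_j/\epsilon_j^2$ on the tag arms in $I_j$, and $\tau_a=0$ elsewhere.

Two members differ on at most $r$ code arms and $4\ell$ tag arms. So $s_v\le\epsilon_j^2/(8t_j)$ for $v\in\mathcal V_j$, and

$$
\mathbb P\big[|\langle\xi,v-v^\star\rangle|>\epsilon_j/2\big]\le2e^{-t_j}=\delta_j/|\mathcal V_j| .
$$

The round therefore costs at most

$$
K+\lambda_j\,|I_j|\,\frac{r^2}{\epsilon_j^2},\qquad\text{where }\lambda_j=t_j\left(\frac{16}{|I_j|}+\frac{64\ell}{r^2}\right).
$$

By (∗) and (1), the bracket is always at most $72/r$. If $|\mathcal V_j|<K$, this gives $\lambda_j=O(\log(KR/\delta)/r)$. Otherwise $|I_j|\ge K/8$, and we use $\log|\mathcal V_j|\le\ell$. In both cases,

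$$
\lambda_j\le\lambda:=C\left(\frac{\ell^2}{r^2}+\frac\ell K+\frac{\log(KR/\delta)}r\right).
$$

If $a\in I_j$, then $a\in v\ominus v^\star$ for some $v\in\mathcal V_j$, so $\Delta_a\le16\epsilon_j/r$. Summing a geometric series gives

$$
\sum_{j:\,a\in I_j}\frac{r^2}{\epsilon_j^2}\le\frac43\cdot\frac{256}{\Delta_a^2}.
$$

The total cost is thus $KR+O(\lambda H)$, as claimed. ∎

**Proof of Corollary 3.** Since $\log|\mathcal V|\ge\Phi\Psi$, the product of the three terms in Theorem 1 is at least $\Phi^3/(KL^8)$. Their sum is therefore at least $\Phi/(KL^8)^{1/3}$. It is also at least $1/\Psi$. Hence $\Lambda h/T^\star\le C(KL^8)^{1/3}$ for every $\mathcal V$.

Conversely, for large $K$ take TaggedCode with $\ell=\lceil K^{1/3}\rceil$ and $r=\lceil K^{2/3}\rceil$. Then $\Lambda=\Theta(K^{-1/3})$, while Theorem 2(b) gives $T^\star=\tilde O(K^{-2/3}h)$. ∎

## Appendix D. Proofs of Theorems 4 and 5

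**Proof of Theorem 4.** Fix $v\ne v^\star$ and write $d=d(v,v^\star)$. Start at $v$ and repeatedly pass to the complement. Each step strictly increases the mean, so the sequence ends at $v^\star$ and the increases sum to $G_v$.

Every $a\in v\ominus v^\star$ changes in some step, and $g_a$ is at most the increase in that step divided by its length. Each step has length at least $\Psi$. This gives the first two inequalities below, and the third follows from the first by convexity of $x\mapsto x^{-2}$:

$$
\sum_{a\in v\ominus v^\star}g_a\le G_v,\qquad\max_{a\in v\ominus v^\star}g_a\le\frac{G_v}\Psi,\qquad H_G\ge\frac{d^3}{G_v^2}. \tag{6}
$$

Put $\Lambda_j=\Phi+\log(2K/\delta_j)/\Psi$. We give two allocations for round $j$. Each ensures, with probability at least $1-\delta_j$, that $|\langle\xi,v-v^\star\rangle|\le G_v/8$ for all $v\in\mathcal V$. This suffices because $G_v\le4\epsilon_j$ on $\mathcal V_j$.

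*First allocation.* Take $\tau_a=128\log(2K/\delta_j)/g_a^2$. With probability at least $1-\delta_j$, every arm with finite $g_a$ has $|\xi_a|\le g_a/8$. The claim then follows from (6). Here $\sum_a\tau_a\le128\Psi\Lambda_jH_G$.

*Second allocation.* Let $\rho=\min\{D/\Psi,(K/\Psi)^{1/3}\}$, and take

$$
\tau_a=128\rho\Lambda_j\left(g_a^{-2}+H_G/K\right).
$$

Here $\sum_a\tau_a=256\rho\Lambda_jH_G$. We show that $128\Lambda_js_v\le G_v^2/d$. If $d\le\rho\Psi$, then (6) gives

$$
128\Lambda_js_v\le\frac1\rho\sum_{a\in v\ominus v^\star}g_a^2\le\frac{G_v^2}{\rho\Psi}\le\frac{G_v^2}d .
$$

If $d>\rho\Psi$, then $d\le D$ forces $\rho=(K/\Psi)^{1/3}$, and so $d>K/\rho^2$. Using $g_a^{-2}+H_G/K\ge g_a^{-1}\sqrt{H_G/K}$ together with (6), we get

$$
128\Lambda_js_v\le\frac{G_v}\rho\sqrt{\frac K{H_G}}\le\frac{G_v^2}d\sqrt{\frac K{\rho^2d}}\le\frac{G_v^2}d .
$$

Thus $\mathbb P[|\langle\xi,v-v^\star\rangle|>G_v/8]\le2e^{-\Lambda_jd}$. We sum over spheres around $v^\star$, as in the normalized regret inequality of Cao and Krishnamurthy. The total probability is at most $\sum_{d=\Psi}^K2e^{(\Phi-\Lambda_j)d}\le\delta_j$.

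Taking the cheaper allocation shows that round $j$ costs at most $K+256\kappa\Lambda_jH_G$. There are at most $R$ rounds. ∎

**Proof of Theorem 5.** Let $m$ be the largest integer with $m^4+m^2\le K$. Use $m^2$ code arms and $N=m^4$ tag arms, and leave the other arms unused. Put $b=m/\log N$.

*The decision set.* Let $\mathcal A$ be a maximal family of $m$-sets of tag arms such that $|S\setminus S'|\ge b$ for distinct $S,S'\in\mathcal A$. Each member excludes at most

$$
\sum_{i<b}\binom mi\binom{N-m}i\le2^mN^b=(2e)^m
$$

sets, so $|\mathcal A|\ge(2e)^{-m}\binom Nm$.

For large $m$ we have $e^{m^2/8}\ge N^m$. We can therefore assign to each $S\in\mathcal A$ a set $w_S$ of code arms, with pairwise distances at least $m^2/4$. Let

$$
\mathcal V=\{w_S:S\in\mathcal A\}\cup\{w_S\cup S:S\in\mathcal A\}.
$$

Then $\Psi=m$. A sphere of radius less than $m^2/4$ has at most one member, and every sphere has at most $2N^m$. Hence $\Lambda=O(\log N/m)=O(K^{-1/4}L)$.

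*The instances.* Choose $B\in(0,1]$ with $B^2=36N\log^2N/h$. For $A\in\mathcal A$, give each tag arm $a$ the mean

$$
B\cdot\mathbf 1\{a\in A\}-B\left(1-\frac b{2m}\right),
$$

and give all other arms mean zero. Each $w_S$ has total mean $0$, and $w_S\cup S$ has total mean $B(b/2-|S\setminus A|)$. So $v^\star=w_A\cup A$ has mean $Bb/2$, and every other tagged member has mean at most $-Bb/2$.

*The gaps.* A tagged member other than $v^\star$ can be improved by removing its tag. Its complement therefore improves it by at least $Bb/(2m)=B/(2\log N)$ per unit of distance.

An untagged member is improved only by $v^\star$, at a rate of at least $Bb/(4m^2)=B/(4m\log N)$. This comparison involves only the code arms and $A$, which are at most $2m^2$ arms in all. Hence

$$
H_G\le N\cdot\frac{4\log^2N}{B^2}+2m^2\cdot\frac{16m^2\log^2N}{B^2}=h .
$$

*The lower bound.* Draw $A$ uniformly from $\mathcal A$. Its divergence from a uniform $m$-set of tag arms is at most $m\log(2e)\le3m$. The mean vector is $B\mathbf 1_A$ plus a known vector, and identifying $v^\star$ identifies $A$. For large $m$ we have $m\le\eta N$. Lemma 10, with constant $U$, gives

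$$
T^\star_G>\frac{\eta N}{B^2}=\frac{\eta h}{36\log^2N}.\qquad\blacksquare
$$
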